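# A Short Proof of the Recovery-Window Synchronization Theorem

Claude

*Autonomous unpublished manuscript*

### One Quadratic Function for All Phases and Topologies

**Abstract.** Wang [1] proved global exponential leader-follower synchronization of delayed heterogeneous networks under a hybrid controller that cancels the delayed error term for a fixed time after each impulse. The theorem assumes Lipschitz nonlinearities, a bounded delay with derivative at most $\delta<1$, matrix inequalities for the flow and the impulses, restrictions on timing and switching, and a cumulative decay condition. We give a short proof of the same conclusion, with the same rate, under the same hypotheses. It uses one quadratic function, one change of variables, and Gronwall's inequality. The proof also shows that the dwell-time, mode-holding, and mode-comparison hypotheses can be removed.

## 1. Introduction

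Two difficulties are common in the stability analysis of switched impulsive delay systems. An impulse contracts the present state but leaves its history unchanged, and a switch may force a change of Lyapunov function. The main theorem of Wang [1, Theorem 3.5], produced with the research agent Andy, concerns a network that appears to present both. We show that the form of its closed-loop error system allows both to be avoided.

The usual tools for such systems are Lyapunov-Krasovskii functionals and the average dwell time of Hespanha and Morse [2]. Liu, Liu, and Xie [3] treat impulses and switching with multiple functionals. Zhang and Braverman [4] treat delayed impulses by splitting a functional into a part that the impulse changes and a memory part that it does not. The proof in [1], which is the only earlier proof of this theorem known to us, is of this general kind. It uses two Lyapunov objects for each topology and estimates the cost of every transition between them. Table 1 compares it with the present proof.

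**Table 1.** Ingredients of the two proofs.

| Ingredient | Proof in [1] | This paper |
|---|---|---|
| Lyapunov objects | A quadratic function and a three-term functional for each mode | One quadratic function |
| Derivative estimates | Upper and lower bounds inside the windows, and a third bound outside | One upper bound |
| End of a window | Backward estimate of the history | No estimate needed |
| Topology switches | Jump bounds and a dwell-time count | No estimate needed |
| Times between samples | A bound on the sampling intervals, then three cases | No separate step |

Our contributions are the following.

1. We observe that the topology enters only the impulses, and that these contract the quadratic function of every mode. One mode can therefore be fixed for the whole proof.
2. We show that the recovery window makes the delayed term disappear after a single integration from the last impulse. No functional is needed.
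3. We obtain a product bound valid at all times, from which the theorem follows by one use of its cumulative decay condition.

The model, the recovery-window controller, and the theorem are due to [1], where they are developed from a consensus result of Hong and Zhang. Our elementary Lipschitz, Young, and Kronecker-product estimates also appear in [1]. The remaining techniques are classical. They are the use of a common Lyapunov function [5], the absorption of a delayed integral by substitution (see, for example, [6]), and the multiplication of flow and jump factors [7, 8]. The substitution is the integrated form of Krasovskii's method [9]. Our contribution is to show that these techniques suffice here.

Section 2 states the problem, proves the theorem, and revisits the example of [1]. Section 3 concludes.

## 2. The Synchronization Theorem

### 2.1. Source Problem

We keep the notation of [1]. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\otimes$ is the Kronecker product, and $\preceq$ is the semidefinite order.

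A leader $s$ and followers $x_1,\dots,x_N$ in $\mathbb R^n$ evolve between impulses by

$$
\begin{aligned}
\dot s(t)&=-Cs(t)+Af(s(t))+Bg(s(t-h(t))),\\
\dot x_i(t)&=-C_ix_i(t)+A_if(x_i(t))+B_ig(x_i(t-h(t)))+u_i^c(t).
\end{aligned}\tag{1}
$$

The coefficients are real $n\times n$ matrices, and the initial histories are continuous on $[s_0-\bar h,s_0]$, where $\bar h>0$. Write $e_i=x_i-s$, $e=\operatorname{col}(e_1,\dots,e_N)$, and $\|e_{s_0}\|_{\bar h}=\sup_{s_0-\bar h\le u\le s_0}\|e(u)\|$.

**Assumption 2.1.** The maps $f,g:\mathbb R^n\to\mathbb R^n$ have global Lipschitz constants $l_f,l_g>0$. The delay $h$ is absolutely continuous, $0\le h\le\bar h$, and $\dot h\le\delta<1$ almost everywhere.

Fix $\tau\ge\bar h$, $\bar\lambda\ge0$, $\rho>0$, and numbers $a_k>0$. In closed form, the self-triggering rule of [1] defines the sampling instants $s_k$ and impulse instants $t_k$ by

$$
t_k=s_k+\tau,\qquad s_{k+1}=t_k+\frac{a_k+\bar\lambda\tau}{\bar\lambda+\rho},\qquad k\ge0.\tag{2}
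$$

Thus $s_0<t_0<s_1<t_1<\cdots$ and $t_{k+1}-t_k=s_{k+1}-s_k>\tau$, so neither sequence accumulates. The *recovery windows* are the disjoint intervals $[t_k,t_k+\bar h)$. Set $q=0$ on these windows and $q=1$ elsewhere.

A left-continuous, piecewise constant signal $\sigma$ selects a mode $r$ from a finite set $\mathcal S$. Each mode has a connected undirected graph with Laplacian $L_r$. Given a nonnegative diagonal matrix $D$ and gains $\mu_k>0$, put $M_k=\mu_k(L_{\sigma(s_k^-)}+D)$.

**Assumption 2.2.** There are $T_a>0$ and $N_0\ge0$ such that $\sigma$ switches at most $N_0+(t-u)/T_a$ times in $[u,t)$ whenever $t\ge u\ge s_0$. Moreover, $\sigma$ equals $\sigma(s_k^-)$ on $[s_k,t_k+\bar h]$ and immediately to the right of this interval.

With feedback gains $K_i\in\mathbb R^{n\times n}$, the continuous and impulsive controls are

$$
\begin{aligned}
u_i^c(t)={}&(C_i-C)s(t)+(A-A_i)f(s(t))+(B-B_i)g(s(t-h(t)))\\
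&-K_ie_i(t)-(1-q(t))B_i\Delta g_i(t-h(t)),\\
x_i(t_k)-x_i(t_k^-)={}&[(M_k\otimes I_n)e(s_k^-)]_i-e_i(t_k^-).
\end{aligned}\tag{3}
$$

Here $\Delta f_i=f(x_i)-f(s)$, $\Delta g_i=g(x_i)-g(s)$, and $[\,\cdot\,]_i$ is the $i$th block. No impulse occurs at $s_k$, so $e(s_k^-)=e(s_k)$. Subtracting the equations in (1) gives

$$
\begin{aligned}
\dot e_i(t)&=-(C_i+K_i)e_i(t)+A_i\Delta f_i(t)+q(t)B_i\Delta g_i(t-h(t)),\\
e(t_k)&=(M_k\otimes I_n)e(s_k).
\end{aligned}\tag{4}
$$

The instants (2) do not depend on the state, and the right-hand sides are globally Lipschitz in the present and delayed states. Picard iteration on successive intervals therefore gives a unique global right-continuous solution, which is absolutely continuous between impulses.

### 2.2. Key Idea: Fix One Mode and Integrate from the Last Impulse

The differential equation in (4) does not contain $\sigma$. The jump matrix $M_k\otimes I_n$ acts only on the node index, so a bound on $M_k$ controls the quadratic form of $I_N\otimes P$ for every positive definite $P$. Hence $P$ need not change when the topology does.

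Between $t_k$ and $t_{k+1}$, the delayed term is active only at times $u\ge t_k+\bar h$, and then $u-h(u)\ge t_k$. It therefore involves only errors that occurred since the last impulse. When the Lyapunov derivative is integrated from $t_k$, each of these errors has already contributed a negative term that offsets its delayed contribution.

### 2.3. Main Theorem

Let $P_r,S_r,R_r$ be symmetric positive definite $n\times n$ matrices, and let $\lambda_{1,r}\ge0$, $\varepsilon_{i,r}>0$, and $\eta_k\in(0,1)$. As in [1], define

$$
\begin{aligned}
Q_{i,r}&=P_r(C_i+K_i)+(C_i+K_i)^{\mathsf T}P_r,\\
\Lambda^{(11)}_{i,r}&=-Q_{i,r}+\bigl(2\|P_rA_i\|l_f+\varepsilon_{i,r}+\lambda_{\max}(S_r)+\bar h\lambda_{\max}(R_r)\bigr)I_n,\\
\Lambda^{(22)}_{i,r}&=\bigl(\varepsilon_{i,r}^{-1}\|P_rB_i\|^2l_g^2-(1-\delta)\lambda_{\min}(S_r)\bigr)I_n.
\end{aligned}
$$

The statement also involves the constants

$$
\begin{aligned}
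\beta_r&=\frac{\max\{0,\ \max_i(-\lambda_{\min}(Q_{i,r})+2\|P_rA_i\|l_f)\}}{\lambda_{\min}(P_r)},\\
\gamma_r&=\frac{\max\{0,\ \max_i(\lambda_{\max}(Q_{i,r})+2\|P_rA_i\|l_f)\}}{\lambda_{\min}(P_r)},\\
\widetilde\chi_r&=\mathrm e^{(\beta_r+\gamma_r)\bar h}\left(1+\frac{\bar h\lambda_{\max}(S_r)+\frac{\bar h^2}{2}\lambda_{\max}(R_r)}{\lambda_{\min}(P_r)}\right).
\end{aligned}
$$

Let $\beta_+$, $\widetilde\chi_{\max}$, and $\bar\lambda_1$ be the maxima over $r$ of $\beta_r$, $\widetilde\chi_r$, and $\lambda_{1,r}$. Put

$$
\widetilde c_k=-\ln\eta_k-\beta_+\bar h-\ln\widetilde\chi_{\max}.
$$

Since $\beta_+\ge0$ and $\widetilde\chi_{\max}\ge1$, we have $\ln\eta_k\le-\widetilde c_k$. The proof uses nothing else about $\beta_r$, $\gamma_r$, or $\widetilde\chi_r$.

**Theorem 2.3** (Wang [1]). *Consider the system (1)–(3) with $\tau\ge\bar h$, under Assumptions 2.1 and 2.2. Suppose that the matrices and constants above can be chosen so that the following conditions hold.*

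*(i) We have $\bar\lambda\ge\max\{\bar\lambda_1,\beta_+\}$ and, for all $i$ and $r$,*

$$
\Lambda^{(11)}_{i,r}\preceq\lambda_{1,r}P_r,\qquad \Lambda^{(22)}_{i,r}\preceq0.\tag{5}
$$

*(ii) For all $k\ge0$,*

$$
M_k^{\mathsf T}M_k\preceq\eta_kI_N.\tag{6}
$$

*For some $\mu\ge1$ and all $r,j\in\mathcal S$, we have $P_r\preceq\mu P_j$, $S_r\preceq\mu S_j$, and $R_r\preceq\mu R_j$.*

*(iii) We have $a_k>\rho\bar h$ for all $k\ge0$. For some $\alpha,\varphi>0$ and all $t\ge u\ge s_0$,*

$$
\Bigl(\bar\lambda+\frac{\ln\mu}{T_a}\Bigr)(t-u)+\sum_{k:\,u\le t_k<t}\bigl[-\widetilde c_k+(\bar\lambda+\rho)\tau\bigr]\le-\alpha(t-u)+\varphi.\tag{7}
$$

*Then $\alpha_{\rm eff}:=\alpha+\bar\lambda-\bar\lambda_1\ge\alpha>0$, and there is a constant $C_{\rm GE}\ge1$, independent of the initial history, such that*

$$
\|e(t)\|\le C_{\rm GE}\,\|e_{s_0}\|_{\bar h}\,\mathrm e^{-\alpha_{\rm eff}(t-s_0)/2},\qquad t\ge s_0.\tag{8}
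$$

The two inequalities in (5) are written in [1] as one equivalent block-diagonal inequality.

**Proof.** Condition (i) gives $\alpha_{\rm eff}\ge\alpha$. Fix any one mode $r$, regardless of which modes are active, and set

$$
P=P_r,\qquad \lambda=\lambda_{1,r},\qquad \kappa=\lambda_{\min}(S_r),\qquad V(t)=e(t)^{\mathsf T}(I_N\otimes P)e(t).
$$

We first bound $V$ between impulses. For almost every $t$,

$$
\begin{aligned}
\dot V(t)&=\sum_i\bigl[-e_i^{\mathsf T}Q_{i,r}e_i+2e_i^{\mathsf T}PA_i\Delta f_i+2q\,e_i^{\mathsf T}PB_i\Delta g_i(t-h(t))\bigr]\\
&\le\sum_i\bigl[-e_i^{\mathsf T}Q_{i,r}e_i+(2\|PA_i\|l_f+\varepsilon_{i,r})\|e_i\|^2+q\,\varepsilon_{i,r}^{-1}\|PB_i\|^2l_g^2\|e_i(t-h(t))\|^2\bigr]\\
&\le\lambda V(t)-\kappa\|e(t)\|^2+q(t)\,\kappa(1-\delta)\|e(t-h(t))\|^2.
\end{aligned}\tag{9}
$$

The first line is (4), the second uses the Lipschitz bounds and $2xy\le\varepsilon x^2+\varepsilon^{-1}y^2$, and the third uses (5).

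The map $u\mapsto u-h(u)$ is absolutely continuous with derivative at least $1-\delta>0$ almost everywhere. Substituting $v=u-h(u)$ gives, for $s_0\le a\le t$,

$$
(1-\delta)\int_a^t\|e(u-h(u))\|^2\,du\le\int_{a-h(a)}^{t-h(t)}\|e(v)\|^2\,dv\le\int_{a-\bar h}^{t}\|e(v)\|^2\,dv.\tag{10}
$$

Let $t\in[t_k,t_{k+1})$ and integrate (9) over $[t_k,t]$. The last term vanishes before time $t_k+\bar h$. Its integral is therefore zero if $t\le t_k+\bar h$, and otherwise is at most $\kappa\int_{t_k}^t\|e\|^2$ by (10) with $a=t_k+\bar h$. The middle term absorbs it, leaving $V(t)\le V(t_k)+\lambda\int_{t_k}^tV$.

For $t\in[s_0,t_0)$, integrating from $s_0$ and taking $a=s_0$ leaves only the extra term $\kappa\int_{s_0-\bar h}^{s_0}\|e\|^2$. Hence $V(t)\le V_0+\lambda\int_{s_0}^tV$, where

$$
V_0=(\lambda_{\max}(P)+\kappa\bar h)\|e_{s_0}\|_{\bar h}^2.
$$

Since $\lambda\ge0$, Gronwall's inequality yields

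$$
V(t)\le V_0\,\mathrm e^{\lambda(t-s_0)}\ \text{ on }[s_0,t_0),\qquad V(t)\le V(t_k)\,\mathrm e^{\lambda(t-t_k)}\ \text{ on }[t_k,t_{k+1}).\tag{11}
$$

We next include the impulses. By (6), the matrix $(\eta_kI_N-M_k^{\mathsf T}M_k)\otimes P$ is positive semidefinite, so

$$
V(t_k)=e(s_k)^{\mathsf T}(M_k^{\mathsf T}M_k\otimes P)e(s_k)\le\eta_kV(s_k).
$$

Together with (11) and $s_k<t_k$, this gives $V(t)\le\eta_k\mathrm e^{\lambda(t-s_k)}V(s_k)$ on $[t_k,t_{k+1})$. The instant $s_k$ lies in the preceding interval, which is $[t_{k-1},t_k)$ for $k\ge1$ and $[s_0,t_0)$ for $k=0$. Induction over these intervals, starting from the first bound in (11), proves

$$
V(t)\le V_0\,\mathrm e^{\lambda(t-s_0)}\prod_{k:\,t_k\le t}\eta_k,\qquad t\ge s_0.\tag{12}
$$

Finally, take $u=s_0$ in (7) and drop the nonnegative terms containing $\ln\mu$ and $\tau$. Since $\ln\eta_k<0$ and $\ln\eta_k\le-\widetilde c_k$,

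$$
\sum_{t_k\le t}\ln\eta_k\le\sum_{t_k<t}\ln\eta_k\le-\sum_{t_k<t}\widetilde c_k\le\varphi-(\alpha+\bar\lambda)(t-s_0).\tag{13}
$$

Insert (13) into (12), and use $\lambda\le\bar\lambda_1$ and $V\ge\lambda_{\min}(P)\|e\|^2$. This gives (8) with

$$
C_{\rm GE}=\left(\mathrm e^{\varphi}\,\frac{\lambda_{\max}(P)+\kappa\bar h}{\lambda_{\min}(P)}\right)^{1/2}\ge1.\qquad\blacksquare
$$

**Remark 2.4.** For the system (1)–(3), the bound (12) requires only Assumption 2.1, the inequalities (5) for one $r$ and all $i$, and (6). The proof never uses Assumption 2.2, the comparisons between modes in (ii), or the inequalities $a_k>\rho\bar h$ and $\bar\lambda\ge\beta_+$. These hypotheses can all be deleted, with $\mu\ge1$ and $T_a>0$ in (7) read as arbitrary constants.

**Remark 2.5.** Under the hypotheses of Theorem 2.3, choose $r$ to minimize $\lambda_{1,r}$ and keep the term $\ln\mu/T_a$ in (13). The same proof then gives (8) with $\alpha_{\rm eff}$ replaced by

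$$
\alpha+\bar\lambda+\frac{\ln\mu}{T_a}-\min_r\lambda_{1,r}\ \ge\ \alpha_{\rm eff}.
$$

### 2.4. Numerical Verification

**Example 2.1.** The bound (12) can be evaluated by hand for the example in [1]. There $N=5$, $n=3$, $l_f=l_g=1$, $\bar h=0.1$, $\delta=0.05$, and $K_i=1.2I_3$. The follower matrices are diagonal, with $C_i\succeq0.3I_3$, $\|A_i\|\le1.2$, and $\|B_i\|\le0.15$. The choices $P_r=I_3$, $S_r=0.25I_3$, $R_r=0.05I_3$, and $\varepsilon_{i,r}=0.1$ made in [1] give

$$
\Lambda^{(11)}_{i,r}\preceq-0.245I_3,\qquad\Lambda^{(22)}_{i,r}\preceq-0.0125I_3.
$$

Thus (5) holds with $\lambda_{1,r}=0$.

The two graphs are a five-cycle and a star centered at node 3, both with unit weights. Also $D=\operatorname{diag}(1,0,0,0,0)$ and $\mu_k=0.05$. With $W=\operatorname{diag}(1,1,3.25,1,1)$, the absolute row sums of $L_1+D$ and $W^{-1}(L_2+D)W$ are at most $5.25$. Both symmetric matrices $L_r+D$ therefore have norm at most $5.25$, and (6) holds with $\eta_k=0.07$.

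The timing parameters $\tau=1$, $\bar\lambda=0$, and $\rho=a_k=0.1$ give $t_k=s_0+2k+1$. At least $(t-s_0-1)/2$ impulses occur by time $t$, so (12) yields

$$
\|e(t)\|\le\sqrt{1.025}\;(0.07)^{(t-s_0-1)/4}\,\|e_{s_0}\|_{\bar h}\le2\,\|e_{s_0}\|_{\bar h}\,\mathrm e^{-0.66(t-s_0)}.
$$

This holds for every switching signal between the two graphs. The parameters chosen in [1] certify the rate $\alpha_{\rm eff}/2=0.4$ under Assumption 2.2.

## 3. Conclusion

The recovery-window synchronization theorem follows from a single quadratic function. The topology affects only the impulses, so this function never has to change. The window keeps the delayed term from reaching behind the last impulse, so one integration removes that term. What remains is the product bound (12), which gives the theorem with its stated rate and makes no use of the dwell-time or mode-holding assumptions.

## References

[1] Z. Wang, Andy: A mathematical agent for rigorous proof and autonomous research, arXiv:2608.15052 (2026).

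[2] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, Proc. 38th IEEE Conference on Decision and Control (1999) 2655–2660.

[3] J. Liu, X. Liu, W.-C. Xie, Input-to-state stability of impulsive and switching hybrid systems with time-delay, Automatica 47 (2011) 899–908.

[4] K. Zhang, E. Braverman, Time-delay systems with delayed impulses: A unified criterion on asymptotic stability, arXiv:2206.03631.

[5] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

[6] X. Mao, C. Yuan, *Stochastic Differential Equations with Markovian Switching*, Imperial College Press, 2006.

[7] V. Lakshmikantham, D. D. Bainov, P. S. Simeonov, *Theory of Impulsive Differential Equations*, World Scientific, 1989.

[8] J. P. Hespanha, D. Liberzon, A. R. Teel, Lyapunov conditions for input-to-state stability of impulsive systems, Automatica 44 (2008) 2735–2744.

[9] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
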